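# Optimal Asynchronous Solution of Nonlinear Systems from Arbitrary Linear Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a parallel machine can converge to a simple zero of an analytic system of $N\ge2$ equations. Evaluations of linear functionals take time, while exact arithmetic and communication are free. Methods may be asynchronous and randomized and may have unlimited memory. Let $\tau_d$ be the time needed to read a Taylor polynomial of degree $d$. When the functionals can be chosen freely, the optimal logarithmic order per unit time is, within absolute constant factors, the root $\Gamma$ of $\sum_d e^{-\Gamma\tau_d}=1$. For $p$ processes evaluating $F,\dots,F^{(m)}$ at fixed costs $c_0\le\dots\le c_m$, with $N\to\infty$, $N^k\ll p\ll N^{k+1}$, and $k+m\ge1$ fixed, it tends to the root of $ke^{-\lambda c_0}+\sum_j e^{-\lambda c_j}=1$. In particular, for $p=o(N)$ and fixed costs, no method using $F$ and $F'$ is asymptotically faster than Bojańczyk's asynchronous Newton method. For $N<p\le2^{\sqrt N}$ the best speedup of such methods is of order $\log(1+\log p/\log N)$. For each method, the limits on its rate hold for almost every equation under a Gaussian measure.

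Categories and Subject Descriptors: G.1.0 [**Numerical Analysis**]: General—*parallel algorithms*; G.1.5 [**Numerical Analysis**]: Roots of Nonlinear Equations—*convergence, systems of equations*

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Asynchronous methods, linear information, maximal order, lower bounds

## 1. *Introduction*

Let $x^*$ be a simple zero of a system

$$F(x)=0,\qquad F:\mathbb R^N\to\mathbb R^N,\quad N\ge2.$$

We ask how much faster $x^*$ can be approximated, from a good starting point, by many processes than by one.

Bojańczyk [2], building on Kung [7], answered this question for a class of asynchronous Newton methods. If $F$ and $F'$ take $c_0\le c_1$ units of time, the best member of the class settles into the recurrence

$$z_t=z_{t-c_0}-F'(z_{t-c_1})^{-1}F(z_{t-c_0}), \tag{1.1}$$

and it is at most four times as fast as the best sequential member. This leaves open whether the obstacle lies in Newton's formula or in the problem itself. Other methods may combine old information, sample at special points, or measure quite different functionals of $F$.

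In this paper we bound the local convergence rate of all methods based on linear information, counting only the time spent on evaluations. There are three main results.

(i) On any machine whose functionals can be chosen freely, the optimal rate is determined within absolute constant factors by the times needed to read Taylor polynomials (Theorem 4.1).

(ii) For derivatives with fixed costs and $N^k\ll p\ll N^{k+1}$ processes, we find the exact limit of the optimal rate as $N\to\infty$ (Theorem 4.2). Each factor of $N$ in the number of processes is worth exactly one more derivative. With $F$ and $F'$ at fixed integer costs and $p\le N/C$, no method exceeds the rate of (1.1) by more than $e^{-N/(Cp)}$, where $C$ depends only on the costs.

(iii) For $F$ and $F'$ we give a closed formula for the optimal rate, valid within absolute constant factors for all $N\ge2$, all $p$, and all $c_0\le c_1$ (Theorem 5.1).

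For one equation, Brent, Winograd, and Wolfe [4] found the maximal order of iterations with memory that use a fixed number of derivatives, and Winograd [15] showed that parallel speedup is logarithmic. Maximal order for operator equations and iterations with general linear information are studied in [16] and [13]. Castro Marín [5] bounds the order of deterministic methods without memory that use $F$ and $F'$. His proof passes to one variable and uses Wronskians of the kernel of the information. In optimization, there are worst-case lower bounds in growing dimension for second-order methods, including a $\log\log(1/\epsilon)$ term [1], and for methods that evaluate Hessians rarely [17]. Lower bounds in terms of elapsed time are known for parallel stochastic gradient methods [14].

Our lower bound differs from these in that the dimension stays fixed as the error tends to zero, and the information is arbitrary and delayed. The method may also make many more than $N$ evaluations at once, so no direction can be kept hidden from it.

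Section 2 describes the model and the methods that attain our rates. Section 3 contains the lower bound, which is the main step. Optimal rates are derived in Section 4, and speedups in Section 5.

## 2. *Machines and Interpolatory Methods*

We use the following abstract machine.

(a) There are finitely many processes. Each performs one *job* at a time, taken from its own finite list of job types. A type has a positive integer size $v$ and a duration $c>0$.

(b) A job evaluates at most $v$ real linear functionals of $F$. They are *requested* when the job starts, and their values are *delivered* $c$ units of time later.

(c) Exact computation with delivered values takes no time, and neither does communication.

So that general functionals make sense, $F$ is taken to be entire and real on $\mathbb R^N$. A *general machine* may use any functionals that are continuous under locally uniform convergence on $\mathbb C^N$. A *derivative machine* has $p$ identical processes, and its jobs evaluate $F^{(j)}$ at one point in time $c_j$, for $0\le j\le m$. We assign such a job the size $N^{j+1}$.

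*Definition.* A *method* produces a sequence of events at nondecreasing times $t\ge0$, consistent with (a) and (b). An event is the request or the delivery of one functional. After event $i$ the method holds an approximation $x_i$. This approximation, the next event, and its time are Borel functions of the values delivered so far and of a random seed independent of $F$.

Let $j(t)$ be the number of events up to and including time $t$. Then $j(t)=O(1+t)$. Put

$$\operatorname{err}(t)=\|x_{j(t)}-x^*\|.$$

A rate $\lambda$ is *attainable* if some method with inputs $x_0$ and $\epsilon$ satisfies

$$\operatorname{err}(t)\le\exp\bigl(-e^{(\lambda-o(1))t}\bigr),\qquad t\to\infty,$$

almost surely, for every $F$, every simple zero $x^*$, every sufficiently small $\epsilon$, and every $x_0$ with $\|x_0-x^*\|\le\epsilon$. The *optimal rate* $\Lambda$ of the machine is the supremum of the attainable rates. Thus $e^\Lambda$ is the optimal order of convergence per unit time. We write

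$$D_d=\binom{N+d}{d}.$$

The methods we need are based on Abel–Gontcharoff interpolation [6], in which derivatives of different orders are prescribed at different points. *Data of order $d$ at $(z,h)$* consist of one vector

$$h^{-|\alpha|}\Delta_h^\alpha\partial^\beta F(z)$$

for each multi-index $\gamma$ with $|\gamma|=d$. Here $\gamma=\alpha+\beta$ is a chosen splitting, and $\Delta_h^\alpha$ is the mixed forward difference with step $h$. This functional takes the value $\gamma!$ on $x^\gamma$ and annihilates every other monomial of degree at most $d$. Hence data of orders $0,\dots,q$, taken at any points, are matched by exactly one polynomial map of degree at most $q$.

*Definition.* An *interpolatory method* of degree $q\ge1$ generates points $z_i$, exponents $a_i$, and radii $r_i=\epsilon^{(1+a_i)/2}$. On an initial segment of indices, $z_i=x_0$ and $a_i=1$. For each later $i$, indices $i>i_0\ge\dots\ge i_q\ge0$ are given. The method forms the polynomial $P$ that matches data of order $d$ at $(z_{i_d},r_{i_d})$ for $0\le d\le q$. It takes for $z_i$ the zero of $P$ nearest to $z_{i_0}$, and sets

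$$a_i=a_{i_0}+\dots+a_{i_q}. \tag{2.1}$$

If there is no unique nearest zero, it takes $z_i=z_{i_0}$.

THEOREM 2.1. *Suppose that $\{a_i\}$ is nondecreasing and that $F$ is of class $C^{q+1}$ near a simple zero $x^*$. If $\epsilon$ is sufficiently small and $\|x_0-x^*\|\le\epsilon$, then $\|z_i-x^*\|\le r_i$ for all $i$.*

PROOF. We use induction on $i$. Constants do not depend on $i$ or $\epsilon$. Let $B_d$ be the closed ball of radius $(q+3)r_{i_d}$ about $x^*$, and put $B_{q+1}=B_q$. These balls increase with $d$. Let $M_d$ be the largest absolute value on $B_d$ of a partial derivative of order $d$ of a component of $F-P$.

For $d\le q$, the mean value theorem shows that each such derivative vanishes somewhere in $B_d$. Therefore $M_d\le Cr_{i_d}M_{d+1}$. Since $M_{q+1}\le C$, we obtain

$$\|P(x^*)\|\le C\prod_{d=0}^q r_{i_d}=C\epsilon^{q/2}r_i,\qquad \|P'(x)-F'(x^*)\|\le C\epsilon\quad(x\in B_0).$$

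For small $\epsilon$, the map $x\mapsto x-F'(x^*)^{-1}P(x)$ is thus a contraction of $B_0$ into itself, and its fixed point lies within $r_i$ of $x^*$. This zero of $P$ is within $2r_{i_0}$ of $z_{i_0}$. Every other zero lies outside $B_0$ and is farther away. □

We use three instances. The first two are classical and synchronous.

(A) Take data of orders $0,\dots,d$ at the latest iterate. Each step multiplies the exponent by $d+1$ (compare [11]).

(B) Take data of orders 0 and 1 at the latest iterate and make a step. Then make $l$ more steps, renewing only the value of $F$. Each cycle multiplies the exponent by $l+2$ [3, 9].

(C) Consider a derivative machine with integer costs $1\le c_0\le\dots\le c_m$, and let $k\ge0$ and $q=k+m\ge1$. At each integer time $t$, the method $\psi_k$ starts evaluations of $F,\dots,F^{(m)}$ at the $D_k$ points $z_t+r_t\alpha$, $|\alpha|\le k$. This occupies $(c_0+\dots+c_m)D_k$ processes. The values of $F$ give data of orders $0,\dots,k$, and those of $F^{(j)}$ give data of order $k+j$. For $t\ge c_m$, the point $z_t$ is computed with $i_d=t-c_{\max(d-k,0)}$.

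Let $\lambda_k$ be the positive root of

$$ke^{-\lambda c_0}+\sum_{j=0}^m e^{-\lambda c_j}=1. \tag{2.2}$$

By induction from (2.1), the exponents of $\psi_k$ are nondecreasing and satisfy $a_t\ge e^{\lambda_k(t-c_m)}$. So $\psi_k$ attains the rate $\lambda_k$. For $k=0$ and $m=1$ it is the iteration (1.1).

## 3. *Lower Bound for Arbitrary Methods*

"Almost every $F$" refers to the law of

$$F(x)=\sum_\alpha g_\alpha\frac{x^\alpha}{\sqrt{\alpha!}},$$

where the $g_\alpha$ are independent standard normal vectors in $\mathbb R^N$. The series is almost surely entire, and every neighborhood of every real entire map has positive probability. Define

$$n=\lfloor N/2\rfloor+1,\qquad H_d=\binom{n-1+d}{d},\qquad w_d=\frac1{H_d}-\frac1{H_{d+1}}.$$

THEOREM 3.1. *Fix a method and numbers $0<u_0\le u_1\le\cdots$. Suppose that, in every run and for all $t$ and $d$, at most $v_d$ functionals are requested strictly after time $t-u_d$ and delivered by time $t$. Let $\lambda>0$, and assume*

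$$\sum_{d\ge0}w_dv_d\le\frac N4,\qquad \sum_{d\ge0}e^{-\lambda u_d}\le1. \tag{3.1}$$

*Then, for almost every $F$ and seed, and for every simple real zero $x^*$ of $F$, there is a constant $C$ such that*

$$\operatorname{err}(t)\ge\exp(-t^Ce^{\lambda t})\qquad\text{for all large }t.$$

The proof follows the perturbations of $F$ that the method cannot see. While such perturbations can still move the zero by a distance $\sigma$, the zero is in general position, on the scale $\sigma$, with respect to all functionals requested so far. This lets us lower the order to which a perturbation vanishes at $x^*$ by one, at the price of a factor of about $1/\sigma$ in its norm. We start from a high order and descend to order zero, paying once for each delay $u_d$.

*Preliminaries.* By Fubini's theorem we may fix the seed. Fix also a closed ball $B\subset\mathbb C^N$ with real rational center $z$ and rational radius $\rho$, and an invertible rational matrix $A$. Let $\mathcal U$ be the set of $F$ with

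$$\max_{x\in B}\|I-A^{-1}F'(x)\|<\frac14,\qquad \|A^{-1}F(z)\|<\frac\rho4. \tag{3.2}$$

By the contraction principle, each $F\in\mathcal U$ has exactly one zero $x^*$ in $B$, and this zero is real and simple. Every simple real zero arises in this way from one of countably many pairs $(B,A)$, so it suffices to treat one pair.

Let $T$ be a large integer. We consider only the first $T$ events. Constants $C$ do not depend on $T$. The letter $R$ denotes a deterministic quantity of the form $\exp(T^C)$, which may increase from line to line. Put

$$\mu=\exp(-e^{T^2}).$$

Let $E$ be the space of real polynomial maps of degree at most $2T$, and let $E_d$ be its homogeneous part of degree $d$. Give $E$ the inner product in which the monomials $x^\alpha/\sqrt{\alpha!}$, placed in any one component, are orthonormal. This inner product is invariant under orthogonal changes of variables, and the adjoint of $\partial_l:E_d\to E_{d-1}$ is multiplication by the $l$th variable. For $G\in E$,

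$$\|G(x)\|\le e^{\|x\|^2/2}\|G\|\quad(x\in\mathbb C^N),\qquad \|\partial_\xi G\|\le\sqrt{2T}\,\|\xi\|\,\|G\|.$$

Consequently, $G$ and $G'$ are bounded on $B$ by $C\|G\|$, and all partial derivatives of $G$ are bounded there by $R\|G\|$. Translation by $\pm x^*$ has norm at most $R$ on $E$. Also, $\dim E\le T^C$.

Condition on the coefficients of $F$ of degree above $2T$. Let $K_i\subset E$ be the common kernel of the functionals delivered by event $i$. Given the history up to that event, the component of $F$ in $E\ominus K_i$ is fixed, and its component in $K_i$ is standard Gaussian. This standard property of adaptive information [12] follows by induction: a delivery reveals either nothing new or one coordinate, in a direction determined by the previous history.

Let $\sigma_i$ be the $n$th largest singular value of the map $G\mapsto G(x^*)$ on $K_i$, with $\sigma_i=0$ if the rank is less than $n$. We have $\sigma_i\le C$. Since $K_0=E$ contains the constant maps, $\sigma_0\ge1$.

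The first lemma is an elementary relative of Nevanlinna's lemma on the logarithmic derivative.

LEMMA 3.1. *Let a unit vector $G\in K_i$ and a real polynomial $\pi$ be determined by the history up to event $i$. Suppose that $|\pi|\le M$ on $B$, where $M\ge3$. With $\xi=F'(x^*)^{-1}G(x^*)$,*

$$\mathbb E\left[\mathbf 1_{\mathcal U}\frac{|\partial_\xi\pi(x^*)|}{1+|\pi(x^*)|}\right]\le C\log^2M.$$

PROOF. Condition on the history and on the components of $F$ orthogonal to $G$. Then $F=F_0+yG$ with $y$ standard normal, while $F_0$, $G$, and $\pi$ are fixed.

There is $h\in(0,1)$, depending only on $(B,A)$, with the following property. If $F_0+y_0G\in\mathcal U$, then for complex $y$ with $|y-y_0|<3h$ the map $F_0+yG$ satisfies (3.2) with both right-hand sides doubled. Its zero $x(y)\in B$ is a uniform limit of contraction iterates, and so is holomorphic in $y$. The function $f(y)=\pi(x(y))$ is bounded by $M$ and is real for real $y$. At parameters belonging to $\mathcal U$, its derivative is $-\partial_\xi\pi(x^*)$.

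For $|v|\le M$, Jensen's formula bounds the number of solutions of $f(y)=v$ in $|y-y_0|\le h$ by $\log_2(2M/|f(y_0)-v|)$. A change of variables gives

$$\int_{y_0-h}^{y_0+h}\frac{|f'(y)|}{1+|f(y)|}\,dy\le\int_{-M}^M\log_2\frac{2M}{|f(y_0)-v|}\,\frac{dv}{1+|v|}\le C\log^2M.$$

Divide the real line into intervals of length $h$, and apply this estimate to every interval that contains such a $y_0$. The maxima of the normal density over the intervals have a sum at most $C$. This proves the lemma. □

Call a subspace $K\subset E$ *known at $i$* if it is the common kernel of some set of functionals requested by event $i$. Their values need not have been delivered. There are at most $2^T$ such subspaces. With $\Pi_K$ denoting orthogonal projection, define

$$\|P\|_K^2=\|\Pi_KP\|^2+\mu^{-2}\|P-\Pi_KP\|^2.$$

An orthonormal basis for this norm consists of an ordinary orthonormal basis of $K$ and $\mu$ times one of $K^\perp$. All bases are chosen measurably, by the Gram–Schmidt process. For $1\le d\le2T$, let $J_{K,d}(x)$ be the matrix, in this basis, of

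$$P\longmapsto\mu^{-1}\bigl(\partial^\alpha P(x)/\sqrt{\alpha!}\bigr)_{|\alpha|<d},$$

and let $\omega_{K,d}(x)$ be the vector of its maximal minors. For real $x$,

$$\|\omega_{K,d}(x)\|\ge1. \tag{3.3}$$

To see this, first replace $\mu$ by 1. The norm of the vector of minors is then the same in every orthonormal basis, and in the monomial basis the columns of degree less than $d$ form a unit triangular matrix. Restoring $\mu$ multiplies each column by $1$ or $\mu^{-1}$, which decreases no minor in absolute value.

The *test polynomials at $i$* are the components of all $\omega_{K,d}$ with $K$ known at $i$. If $\|x_i\|\le T$, we also include the components of $\mu^{-1}(x-x_i)$. There are at most $R$ test polynomials, and they are bounded on $B$ by a number $M$ with $\log M\le R$.

Sum the estimate of Lemma 3.1 over $i\le T$, over the test polynomials, and over an orthonormal basis of $K_i$. The sum has expectation at most $R$, so it exceeds $T^2R$ with probability at most $T^{-2}$. By the Borel–Cantelli lemma and linearity in $G$, almost every $F\in\mathcal U$ satisfies

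$$|\partial_\xi\pi(x^*)|\le R\,\|G\|\,(1+|\pi(x^*)|),\qquad \xi=F'(x^*)^{-1}G(x^*),$$

for all large $T$, all $i\le T$, all $G\in K_i$, and all test polynomials $\pi$ at $i$. Fix such an $F$. The rest of the argument is deterministic.

If $\sigma_i>0$, there is an $n$-dimensional subspace $S_i\subset\mathbb R^N$ whose unit vectors arise in this way from maps $G$ with $\|G\|\le C/\sigma_i$. Thus

$$|\partial_\xi\pi(x^*)|\le\frac R{\sigma_i}(1+|\pi(x^*)|)\qquad(\xi\in S_i,\ \|\xi\|=1). \tag{3.4}$$

Applying this to the components of $\mu^{-1}(x-x_i)$ gives

$$\|x_i-x^*\|\ge\sigma_i/R-\mu. \tag{3.5}$$

For large $T$, this also holds trivially when $\sigma_i=0$ or $\|x_i\|>T$. It remains to bound $\sigma_i$ from below.

*Definition.* Let $s\ge0$ be an integer. A subspace $K\subset E$ is *$(d,s,Q)$-rich* if there are a subspace $U\subset E_d$ of codimension at most $s$ and a linear map $u\mapsto P_u$ from $U$ to $E$ such that

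$$P_u(x^*+y)=u(y)+O(\|y\|^{d+1}),\qquad \|P_u\|_K\le Q\|u\|.$$

LEMMA 3.2. *Let $K$ be $(d,s,Q)$-rich.*

(*i*) *Every subspace $K'\subset K$ of codimension at most $l$ in $K$ is $(d,s+l,Q)$-rich.*

(*ii*) *If $K$ is known at $i$, $\sigma_i>0$, $d\ge1$, and $s\le T$, then $K$ is $(d-1,s',RQ/\sigma_i)$-rich, where $s'=\lfloor sH_{d-1}/H_d\rfloor$.*

PROOF. For (i), keep those $u$ for which $P_u$ is orthogonal to $K\ominus K'$. This imposes at most $l$ conditions, and for these $u$ we have $\|P_u\|_{K'}=\|P_u\|_K$.

We prove (ii) in two steps.

*Step 1: derivatives of leading forms are again leading forms.* Let $\xi\in S_i$ be a unit vector. Write $J$ and $\omega$ for $J_{K,d}(x^*)$ and $\omega_{K,d}(x^*)$, and write $\dot J$ and $\dot\omega$ for their derivatives in the direction $\xi$. By (3.3), $J$ has full row rank. We claim that, for $a\in\ker J$, the least-norm solution of $Jb=\dot Ja$ satisfies

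$$\|b\|\le\|a\|\,\|\dot\omega\|/\|\omega\|. \tag{3.6}$$

The claim is unchanged by constant invertible row operations, by constant orthogonal changes of the columns, and by scaling $a$. We may therefore assume that $J=[I\ \ 0]$ and that $a$ is the first coordinate vector after the identity block. Then $\|\omega\|=1$ and $b=(\dot Ja,0)$. Consider the minor in which column $l$ of the identity block is replaced by the column belonging to $a$. Its derivative is $\pm(\dot Ja)_l$. Summing squares proves (3.6).

By (3.3) and (3.4), $\|\dot\omega\|/\|\omega\|\le R/\sigma_i$. The coordinate vector $a$ of $P_u$ lies in $\ker J$. The corresponding $b$ represents a polynomial $P_{\xi,u}$ whose derivatives of order less than $d$ at $x^*$ agree with those of $\partial_\xi P_u$. It depends linearly on $u$, and

$$P_{\xi,u}(x^*+y)=\partial_\xi u(y)+O(\|y\|^d),\qquad \|P_{\xi,u}\|_K\le\frac{RQ}{\sigma_i}\|u\|. \tag{3.7}$$

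*Step 2: these derivatives span most of $E_{d-1}$.* This is a weak form of Macaulay's theorem on the growth of ideals [8], but we need it with a bound on norms. Choose orthonormal coordinates in which $S_i$ is spanned by the first $n$ axes. Put $\mathcal N=\sum_{l\le n}y_l\partial_l$ and

$$\Phi_l=(1+\mathcal N)^{-1/2}\partial_l:E_d\to E_{d-1},\qquad 1\le l\le n.$$

On $E_{d-1}$ we have $0\preceq\mathcal N\preceq d-1$. Evaluation on monomials shows that

$$\sum_l\Phi_l^*\Phi_l\preceq I,\qquad \sum_l\Phi_l\Phi_l^*=\frac{n+\mathcal N}{1+\mathcal N}\succeq\gamma I,\qquad \gamma=\frac{n+d-1}d=\frac{H_d}{H_{d-1}}.$$

By the first inequality, the positive semidefinite operator $\sum_l\Phi_l(I-\Pi_U)\Phi_l^*$ has trace at most $s$. So at most $s'$ of its eigenvalues exceed $s/(s'+1)$. Since $\gamma(s'+1)-s$ is a positive multiple of $1/d$,

$$\gamma-\frac s{s'+1}\ge\eta:=\frac1{d(s+1)}.$$

By the second inequality, $Y=\sum_l\Phi_l\Pi_U\Phi_l^*$ therefore has at most $s'$ eigenvalues below $\eta$. By the minimax principle, the same is true of

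$$Z=\sum_l\partial_l\Pi_U\partial_l^*=(1+\mathcal N)^{1/2}Y(1+\mathcal N)^{1/2}.$$

Let $U'$ be the span of the eigenvectors of $Z$ with eigenvalue at least $\eta$. For $u'\in U'$, put $u_l=\Pi_U\partial_l^*Z^{-1}u'$, with the inverse taken on $U'$. Then

$$u_l\in U,\qquad \sum_l\partial_lu_l=u',\qquad \sum_l\|u_l\|^2\le\|u'\|^2/\eta.$$

Add the $n$ polynomials (3.7) that have leading forms $\partial_lu_l$. The sum is the required lift of $u'$, since the factor $\sqrt{n/\eta}$ can be absorbed in $R$. □

PROOF OF THEOREM 3.1. Write $\sigma(t)=\sigma_{j(t)}$, with $j(t)=0$ for $t<0$. We first show that, whenever $t\ge0$ and $j(t)\le T$,

$$\sigma(t)\ge R^{-1}\prod_{d<2T}\sigma(t-u_d)-C\mu. \tag{3.8}$$

We may assume that the product is positive. For $0\le d<2T$, let $K^{(d)}$ be the kernel of the functionals requested by time $t-u_d$ and delivered by time $t$. It is known at $j(t-u_d)$. Let $\nu_d\le v_d$ be the number of the other functionals delivered by time $t$. Put $K^{(2T)}=E$, and let $\nu_{2T}\le T$ be the total number delivered by time $t$. Finally, put $K^{(-1)}=K_{j(t)}$ and $\nu_{-1}=0$. Then $K^{(d-1)}$ has codimension at most $\nu_d-\nu_{d-1}$ in $K^{(d)}$.

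The space $E$ is $(2T,0,R)$-rich, with $P_u(x)=u(x-x^*)$. For $d=2T,\dots,1$, use part (i) of Lemma 3.2 to pass from $K^{(d)}$ to $K^{(d-1)}$, and then part (ii), with $i=j(t-u_{d-1})$, to lower the degree to $d-1$. Finish with one more use of part (i). The codimensions never exceed $T$, and $R^{2T+1}$ is again of the form $\exp(T^C)$. We find that $K_{j(t)}$ is $(0,s,Q)$-rich, where $Q=R/\prod_{d<2T}\sigma(t-u_d)$ and

$$s\le\sum_{d=0}^{2T}\frac{\nu_d-\nu_{d-1}}{H_d}=\sum_{d<2T}w_d\nu_d+\frac{\nu_{2T}}{H_{2T}}<\frac N4+\frac12\le N-n+1.$$

Here we used (3.1) and $H_{2T}\ge2T+1$. Hence the subspace $U\subset E_0=\mathbb R^N$ has dimension at least $n$. For $u\in U$, the projection $G_u$ of $P_u$ onto $K_{j(t)}$ satisfies

$$\|G_u\|\le Q\|u\|,\qquad \|G_u(x^*)-u\|\le C\mu Q\|u\|.$$

If $C\mu Q<1$, the $G_u$ form a space of dimension at least $n$ on which $\|G_u(x^*)\|\ge(Q^{-1}-C\mu)\|G_u\|$. This gives (3.8). If $C\mu Q\ge1$, then (3.8) is trivial.

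Now let $t_1$ be large, and choose $T=O(t_1)$ with $T\ge\max(t_1,j(t_1))$. With $R$ as in (3.8), put $L=\log(2R)\le T^C$. We claim that

$$\sigma(t)\ge b(t):=\exp\bigl(-L(1+t/u_0)e^{\lambda t}\bigr),\qquad 0\le t\le t_1.$$

Use induction on $\lfloor t/u_0\rfloor$. Factors in (3.8) with $u_d>t$ are at least 1. For the other factors, $1+(t-u_d)/u_0\le t/u_0$. By (3.1), the product is therefore at least $\exp(-L(t/u_0)e^{\lambda t})$. Thus $\sigma(t)\ge2b(t)-C\mu$. For large $T$, the choice of $\mu$ ensures that $C\mu\le b(t)$ throughout $[0,t_1]$, which proves the claim.

Substituting the claim at $t=t_1$ in (3.5) completes the proof. □

COROLLARY 3.1. *If the hypotheses of Theorem 3.1 hold for every method on a machine, then $\Lambda\le\lambda$.*

PROOF. Suppose that a larger rate were attainable. Apply the theorem to the countably many methods obtained by fixing rational inputs $x_0$ and $\epsilon$. With positive probability $F$ has a simple zero, and then one of these methods converges to it at the larger rate. This is a contradiction. □

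*Remark.* Every upper bound on $\Lambda$ below comes from Theorem 3.1. Hence no method can exceed any of these bounds on a set of equations of positive probability, even along a subsequence of times.

## 4. *Optimal Methods*

The products $D_d=\prod_{i=1}^N(1+d/i)$ and $H_d=\prod_{i=1}^{n-1}(1+d/i)$ give, for positive integers $a$ and $b$,

$$D_{ab-1}\ge D_{a-1}D_{b-1},\qquad H_{ab-1}\ge H_{a-1}H_{b-1},\qquad d+1\le H_d\le D_d\le H_d^3. \tag{4.1}$$

The first two inequalities hold factor by factor, and the last uses $N\le3(n-1)$. Note also that $\sum_{d\ge l}w_d=1/H_l$.

Let $V(u)$ be the largest total size of the jobs that the machine can start and finish within an interval of length $u$. Then $V(u+u')\ge V(u)+V(u')$. On a general machine, the time needed to read a Taylor polynomial of degree $d$ is

$$\tau_d=\min\{u:V(u)\ge ND_d\}.$$

These times are positive and grow at least linearly in $d$, so there is a unique $\Gamma>0$ with

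$$\sum_{d\ge0}e^{-\Gamma\tau_d}=1. \tag{4.2}$$

This is Shannon's capacity [10] of a noiseless channel whose symbols have durations $\tau_0,\tau_1,\dots$.

THEOREM 4.1. *For every $N\ge2$ and every general machine,*

$$\Gamma/4\le\Lambda\le135\,\Gamma.$$

*The upper bound remains valid if the choice of functionals is restricted.*

PROOF. Divide the degrees into blocks. Block 0 is $\{0\}$, and block 1 consists of $1\le d<3^5-1$. For $l\ge2$, block $l$ consists of $(l+1)^5-1\le d<(l+2)^5-1$. For $d$ in block $l$, take $u_d=\tau_l/15$ and $v_d=V(u_d)$. Then

$$14v_d\le V(14\tau_l/15)<ND_l.$$

By (4.1), the weights in block $l\ge2$ add up to at most $H_l^{-5}\le D_l^{-1}(l+1)^{-2}$. Since $D_1/H_1\le2$,

$$\sum_dw_dv_d\le\frac N{14}\Bigl(1+2+\sum_{l\ge2}(l+1)^{-2}\Bigr)\le\frac N4.$$

The terms of (4.2) are nonincreasing, so $e^{-\Gamma\tau_l}\le1/(l+1)$. Also, $(l+2)^5\le(l+1)^8$ for $l\ge1$. Hence

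$$\sum_de^{-135\Gamma u_d}\le e^{-9\Gamma\tau_0}+\sum_{l\ge1}(l+2)^5e^{-9\Gamma\tau_l}\le\sum_{l\ge0}e^{-\Gamma\tau_l}=1.$$

Corollary 3.1 gives the upper bound.

For the lower bound, let $\lambda$ be the supremum of the numbers

$$\frac{\log(d+1)}{\tau_d}\quad(d\ge1),\qquad \frac{\log(l+2)}{\tau_1+l\tau_0}\quad(l\ge0).$$

Methods (A) and (B) attain these rates, so $\lambda\le\Lambda$. Put $x=\lambda\tau_0$. The choice $l=\lfloor1/x\rfloor$ gives $\lambda\tau_1\ge\log(1+1/x)-1$, and so

$$e^{-\lambda\tau_1}\le\frac{ex}{1+x}\le e(1-e^{-x}).$$

Therefore

$$\sum_{d\ge0}e^{-4\lambda\tau_d}\le e^{-x}+e^{-\lambda\tau_1}\sum_{d\ge1}(d+1)^{-3}\le e^{-x}+\frac e4(1-e^{-x})\le1.$$

Thus $\Gamma\le4\lambda\le4\Lambda$. □

*Remark.* The lower bound uses only the synchronous methods (A) and (B). So on a general machine, however unequal its processes, asynchrony, memory, randomization, and nonstandard functionals together improve on the classical methods by at most an absolute constant factor.

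In high dimension, the constant factor can be removed for derivative machines with fixed costs.

THEOREM 4.2. *Fix integer costs $1\le c_0\le\dots\le c_m$ and an integer $k\ge0$ with $k+m\ge1$. There is a constant $C$, depending only on these data, with the following property. If $N\ge2$ and*

$$(c_0+\dots+c_m)\binom{N+k}k\le p\le\frac{N^{k+1}}C,$$

*then the derivative machine with $p$ processes satisfies*

$$\lambda_k\le\Lambda\le\lambda_k+\exp\Bigl(-\frac{N^{k+1}}{Cp}\Bigr),$$

*where $\lambda_k$ is the root of* (2.2). *The upper bound does not need the lower restriction on $p$. It remains valid if a job of type $j$ may evaluate any $N^{j+1}$ continuous linear functionals in place of $F^{(j)}$.*

PROOF. The method $\psi_k$ gives the lower bound. For the upper bound, put $q=k+m$ and

$$u_d=c_{\max(d-k,0)},\qquad 0\le d\le q.$$

A job started strictly after $t-u_d$ and finished by $t$ has duration less than $u_d$. For $d\le k$ there is no such job, so we take $v_d=0$. For $d=k+j$ with $1\le j\le m$, such a job has type less than $j$ and size at most $N^j$. Each process finishes at most $c_m$ of them, so we take $v_d=pc_mN^{d-k}$.

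Let $L\ge c_m$. Divide the degrees $d>q$ into the blocks

$$(q+2)l^3-1\le d<(q+2)(l+1)^3-1,\qquad l\ge1.$$

In block $l$, take $u_d=Ll$ and $v_d=pN^{m+1}Ll$. By (4.1), the weights in this block add up to at most $1/(H_{q+1}l^3)$. Since $H_d\ge(N/2)^d/d!$,

$$\sum_dw_dv_d\le\sum_{d=k+1}^q\frac{pc_mN^{d-k}}{H_d}+\frac{pN^{m+1}L}{H_{q+1}}\sum_{l\ge1}l^{-2}\le\frac{C_1pL}{N^k}.$$

Here $C_1$, like $C_2$ below, depends only on $k$ and the costs. Choose $L=N^{k+1}/(4C_1p)$. Then $L\ge c_m$ if $C$ is large, and the first condition in (3.1) holds.

For $\lambda\ge\lambda_k$,

$$\sum_{d>q}e^{-\lambda u_d}\le(q+2)\sum_{l\ge1}(l+1)^3e^{-\lambda_kLl}\le C_2e^{-\lambda_kL}=:\eta.$$

For large $C$ we have $2\eta\le\exp(-N^{k+1}/(Cp))\le1$. Take $\lambda=\lambda_k+2\eta$. Since $u_d\ge1$, equation (2.2) gives

$$\sum_{d\le q}e^{-\lambda u_d}\le e^{-2\eta}\le1-\eta.$$

So the second condition in (3.1) holds as well, and Corollary 3.1 applies. □

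*Remark.* Suppose that $N\to\infty$, $p/N^k\to\infty$, and $p/N^{k+1}\to0$. Then $\Lambda\to\lambda_k$ for any fixed real costs $0<c_0\le\dots\le c_m$. To see this, round the costs up and down to multiples of a small unit of time. The rate $\Lambda$ is monotone in the costs, and $\lambda_k$ is continuous in them. For example, with function values alone and $k\ge1$, the optimal order per round tends to $k+1$.

## 5. *Comparison with Sequential Methods*

We return to the setting of [2], in which $p$ processes evaluate $F$ and $F'$. Write $\Lambda(p)$ for the optimal rate. The speedup of the best parallel method over the best sequential method is

$$S(p)=\Lambda(p)/\Lambda(1).$$

THEOREM 5.1. *Let $N\ge2$, $p\ge1$, and $0<c_0\le c_1$. Put*

$$\theta=\min\Bigl(\frac{c_1}{c_0},\frac Np\Bigr),\qquad \kappa=\max\Bigl\{d:\binom{N+d}d\le p\Bigr\}.$$

*Then, within absolute constant factors,*

$$c_0\Lambda(p)\asymp\begin{cases}\log(1+\theta)/\theta,&p\le N,\\ \log(1+\kappa),&p>N.\end{cases}$$

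PROOF. Choose the unit of time so that $c_0=1$. Then $\tau_d\ge1$ for all $d$.

First let $p\le N$, so that $\theta\ge1$. Data of orders 0 and 1 can be obtained, directly or by differences, in time

$$\min\bigl(1+c_1,\lceil(N+1)/p\rceil\bigr)\le3\theta.$$

Method (B) with $l=\lfloor\theta\rfloor$ therefore attains the rate $\log(1+\theta)/(4\theta)$.

For $u<\theta$, only evaluations of $F$ fit in time $u$, and $V(u)\le pNu<N^2$. Thus $\tau_d\ge\theta$ for $d\ge1$. For all $u$,

$$V(u)\le pu\max(N,N^2/c_1)\le N^3u/\theta.$$

Together with (4.1), this gives $\tau_d\ge\theta D_d/N^2\ge\theta\lfloor(d+1)/4\rfloor$. Combining the two bounds, we get $\tau_d\ge\theta d/7$ for $d\ge1$. For $\lambda=7\log(2+\theta)/\theta$ it follows that

$$\sum_de^{-\lambda\tau_d}\le e^{-1/\theta}+\frac1{1+\theta}\le1.$$

Hence $\Gamma\le\lambda$, and Theorem 4.1 gives the upper bound.

Now let $p>N$, so that $\kappa\ge1$. One round of $D_\kappa$ function values gives data of orders $0,\dots,\kappa$. So method (A) attains the rate $\log(1+\kappa)$.

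Conversely, $V(u)\le pN^2u$, and therefore $\tau_d\ge D_d/(pN)$. Put $b=2(\kappa+2)$. By (4.1),

$$D_{bl-1}\ge D_1D_{\kappa+1}D_{l-1}\ge Npl,$$

so $\tau_d\ge l$ for $d\ge bl-1$. Hence $\sum_de^{-\lambda\tau_d}\le2b/(e^\lambda-1)$ for all $\lambda>0$, which gives $\Gamma\le\log(4\kappa+9)$. Theorem 4.1 completes the proof. □

THEOREM 5.2. *The optimal speedup has the following properties.*

(*i*) *For fixed integer costs $c_0\le c_1$, there is a constant $C$ such that $S(p)<4$ whenever $p\le N/C$.*

(*ii*) *For $N<p\le2^{\sqrt N}$, with constants depending only on $c_1/c_0$,*

$$S(p)\asymp\log\Bigl(1+\frac{\log p}{\log N}\Bigr).$$

(*iii*) *If $c_1/c_0\ge N$ and $p\le N$, then $S(p)\asymp p\log(1+N/p)/\log N$, with absolute constants.*

PROOF. (i) Put $u=e^{\lambda_0c_1}\ge2$ and $l=\lfloor u\rfloor$. By (2.2), $\lambda_0c_0=\log(u/(u-1))$. Therefore

$$l\lambda_0c_0\le l\log\frac l{l-1}\le\log4,\qquad \lambda_0c_1\le\log(l+1).$$

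Method (B), with $l$ values of $F$ per cycle, gives $\Lambda(1)\ge\log(l+1)/(c_1+lc_0)$. Hence $\lambda_0/\Lambda(1)\le1+\log4/\log3<3$. By Theorem 4.2, $\Lambda(p)\le4\lambda_0/3$ once $N/p$ is large enough.

(ii) We have $\kappa\ge1$ and $p<D_{\kappa+1}\le(N+1)^{\kappa+1}$. In the other direction, $D_d\ge(1+N/d)^d$. Taking $d=\lfloor\sqrt N\rfloor+1\le N$ shows that $\kappa\le\sqrt N$, and then $p\ge D_\kappa\ge N^{\kappa/2}$. Thus $\kappa\asymp\log p/\log N$. Now apply Theorem 5.1 to $\Lambda(p)$ and $\Lambda(1)$.

(iii) Apply Theorem 5.1 with $\theta=N/p$ and with $\theta=N$. □

*Remark.* When $p$ is comparable to a power $N^k$, including the case of a few processes, our results do not in general give the exact optimal rate. Theorem 5.1 determines it there within constant factors.

For fixed costs, then, the factor of 4 found in [2] for Newton methods bounds the speedup of the problem itself, as long as the number of processes is small compared with the number of equations. Beyond that point, and up to $2^{\sqrt N}$ processes, a large speedup $S$ requires $N^{\,2^{\Theta(S)}}$ processes.
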